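\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\skw}{\operatorname{skew}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Analysis of chordal cost under arbitrary noise:\\ the pose graphs whose minimum is always unique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a planar pose graph with three poses and equal variances, Kong et al.\ found measurements at which the chordal cost has two global minima. We characterize the pose graphs and spherical covariances that admit no such \textit{tie}, for any number of poses and in any dimension. Orientation measurements are arbitrary, and position measurements have bounded length. There is no tie if and only if the cost has exactly one second-order critical point for all measurements, so a suboptimal local minimum for one data set forces a tie for another. This can happen only if the Laplacian of one spanning tree dominates that of all the loop closures. For rotation averaging on a simple graph with an odometry chain as the tree, this inequality is also sufficient, and it makes the semidefinite relaxation exact at every noise level. For planar problems on simple graphs, with generic or equal weights, violating it produces suboptimal local minima on an open set of measurements.

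\textit{Keywords} --- Pose-graph SLAM, chordal cost, local minima
\end{abstract}

\section{INTRODUCTION}

Pose-graph SLAM estimates the poses of a robot from measurements of their relative positions and orientations \cite{cadena}. The estimate minimizes a nonconvex least-squares cost. A solver may therefore stop at a suboptimal local minimum, and the estimate itself is undefined when two configurations share the lowest cost. Both risks depend on the measurements, and one false loop closure can make a measurement arbitrarily wrong.

For the chordal cost, most guarantees assume small noise. The semidefinite relaxation is exact below a noise threshold \cite{rosen}, or when the residuals are small compared with the connectivity of the graph \cite{eriksson}. Low-rank relaxations of rotation averaging have no spurious local minima at small noise \cite{mcrae}. Ding et al.\ \cite{ding} give an explicit noise bound under which a planar pose graph has only one local minimum in a region around the ground truth. Even without noise, the unrelaxed cost can have suboptimal local minima \cite{ling}.

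Results for arbitrary noise concern very simple graphs. Trees can always be fitted exactly \cite{calafiore}, and rotation averaging on an equally weighted cycle has a closed-form solution \cite{moreira}. Wang et al.\ \cite{wang18} studied two poses and one landmark, and reported a unique minimum regardless of noise. Kong et al.\ \cite{kong} asked whether this remains true for three poses. It does not: when the orientation measurements around the loop disagree by $\pi$, there are two global minima \cite[Theorem 3]{kong}.

That counterexample fixes one graph and one covariance. We ask: \textit{for which graphs and covariances is there no counterexample, and what does the cost look like on them?} Our contributions are:
\begin{itemize}
\item We prove that the global minimum is unique for all measurements if and only if the local minimum is, and give an exact second-order criterion for this (Theorem~\ref{thm:main}). The result includes the position terms and holds in every dimension.
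\item We show that uniqueness forces one spanning tree to dominate the graph. Loop closures can then at most halve the variances of the orientation problem (Remark~\ref{rem:var}).
\item For rotation averaging along an odometry chain, we reduce the criterion to one eigenvalue inequality. The same inequality makes the semidefinite relaxation exact with no bound on the noise (Theorem~\ref{thm:chain}).
\item For planar rotation averaging with generic or equal weights, we prove a dichotomy. Either there is always exactly one local minimum, or there are suboptimal local minima that survive perturbation (Theorem~\ref{thm:trap}).
\end{itemize}

Some of the ingredients come from other fields. The planar orientation cost is the energy of a Josephson junction network. For a triangle with weights $1,1,\alpha$, our criterion gives the known double-well threshold $\alpha=1/2$ of the flux qubit \cite{orlando}. Describing critical points by loop currents is standard for oscillator networks \cite{delabays}. The emergence of a dominant tree resembles the dictators of topological social choice \cite{chichilnisky}, although we use no result of that theory.

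Section~\ref{sec:form} formulates the problem. Section~\ref{sec:ties} analyzes ties on general graphs, Section~\ref{sec:chain} treats odometry chains, and Section~\ref{sec:traps} treats suboptimal local minima. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}. The proofs are in the appendix.

\section{Formulation of pose-graph SLAM with arbitrary measurements}\label{sec:form}

\subsection{Notation and conventions}

The graph is connected and has no self-loops. It has vertices $V=\{0,\dots,n\}$ and a set $E$ of $m$ directed edges. Edge $e$ runs from $i=i(e)$ to $j=j(e)$. The graph is \textit{simple} if no two edges have the same pair of endpoints. For $S\subset V$, the cut $\delta(S)$ consists of the edges with exactly one endpoint in $S$. A function on $E$ is a \textit{circulation} if inflow equals outflow at every vertex, and a \textit{gradient} if it has the form $\theta_i-\theta_j$.

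Given weights $w_e>0$ and $F\subset E$, the Laplacian $L_F$ is defined by $v^\top L_Fv=\sum_{e\in F}w_e(v_i-v_j)^2$. Strict inequalities between Laplacians refer to nonconstant vectors. For a spanning tree $T$, we write $N=E\setminus T$ for the loop closures. The symmetric and skew parts of a matrix are $\sym$ and $\skw$, and $\|\cdot\|$ is the operator norm.

\subsection{The pose-graph problem}

Fix $d\ge2$. Pose $v$ is $(p_v,R_v)\in\R^d\times SO(d)$, with $p_0=0$ and $R_0=I$. Edge $e$ carries a measurement $(\bar p_e,\bar R_e)$ and weights $\tau_e,w_e>0$. The chordal cost is
\begin{equation}\label{eq:G}
G=\sum_{e}\tau_e|p_j-p_i-R_i\bar p_e|^2+\sum_e\frac{w_e}{2}\|R_i\bar R_e-R_j\|_F^2 .
\end{equation}
The problem in \cite{kong} has $d=2$, edges $01,12,02$, and $\tau_e=w_e=\sigma^{-2}$.

Fix also \textit{ranges} $\ell_e\in[0,\infty)$. Measurements are \textit{admissible} if $|\bar p_e|\le\ell_e$ for all $e$. The rotations $\bar R_e$ are unrestricted, and no consistency around loops is assumed. The case $\ell=0$ is rotation averaging. We call the problem \textit{tie-free} if $G$ has exactly one global minimum for every admissible set of measurements.

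\subsection{Reduction to a function of the residuals}

We eliminate the positions by a Schur complement, as in \cite{wang13,kong,rosen}. Let $A$ be the $m\times n$ incidence matrix without the column of pose $0$. Put $\Theta=\diag(\tau_e)$ and
\[
Q=\Theta-\Theta A(A^\top\Theta A)^{-1}A^\top\Theta .
\]
In terms of $Y_e=R_i\bar R_eR_j^\top$ and $q_e=R_i\bar p_e$, the minimum of $G$ over the positions is
\begin{equation}\label{eq:g}
g(Y,q)=\sum_{a,b\in E}Q_{ab}\,q_a^\top q_b+\sum_e w_e(d-\tr Y_e).
\end{equation}
Since $G$ is a strictly convex quadratic in the positions, this reduction preserves local and global minima.

Call $x=(Y,q)$, with $Y_e\in SO(d)$ and $|q_e|\le\ell_e$, a \textit{state}. Rotations $U_v\in SO(d)$ with $U_0=I$ act freely on states by
\[
Y_e\mapsto U_iY_eU_j^\top,\qquad q_e\mapsto U_iq_e .
\]
The measurements $(\bar R,\bar p)$ form a state, and solving the problem means minimizing $g$ over their orbit. Thus one function $g$ describes all instances. For a spanning tree $T$, every orbit contains exactly one state with $Y_e=I$ on $T$, which we call its \textit{normal form}.

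The words \textit{minimizer}, \textit{critical} and \textit{Hessian} always refer to the restriction of $g$ to an orbit, and a minimizer is a global one. A state is \textit{second-order critical} if it is critical with positive semidefinite Hessian. Every local minimum is such a state.

For nonempty $S\subset V\setminus\{0\}$, write $\tilde Y_e=Y_e$ if $e$ leaves $S$ and $\tilde Y_e=Y_e^\top$ if $e$ enters $S$. Define
\[
M_S=\sum_{e\in\delta(S)}w_e\tilde Y_e-2\sum_{i(a)\in S,\ i(b)\notin S}Q_{ab}\,q_aq_b^\top .
\]
For a plane with orthonormal basis $u,u'$ and a real matrix $M$, let $[M]=\xi^*M\xi\in\C$, where $\xi=(u-\ii u')/\sqrt2$. If $Y$ rotates this plane by the angle $y$, then $[Y]=e^{\ii y}$.

\begin{lemma}\label{lem:cut}
Rotating all poses of $S$ by $U$ gives the cost $\text{const}-\tr(UM_S)$. At a second-order critical state, $[M_S]$ is real and nonnegative for every plane. At a state that is the only minimizer of its orbit, $[M_S]>0$.
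\end{lemma}

\section{Analyzing ties of chordal cost}\label{sec:ties}

\subsection{Representing critical points by their loop closures}

Let $T$ be a spanning tree. For $e\in T$, let $S_e$ be the component of $T-e$ that does not contain $0$. Then
\[
M_{S_e}=w_e\tilde Y_e+B_e ,
\]
where $B_e$ depends only on $\eta=(Y_N,q)$. Define
\begin{align*}
\gamma_e&=\max_{\zeta\in\C^E,\ |\zeta_a|\le\ell_a}\Big|\sum_{i(a)\in S_e,\ i(b)\notin S_e}Q_{ab}\,\zeta_a\bar\zeta_b\Big|,\\
\beta_e&=\gamma_e+\sum_{f\in N\cap\delta(S_e)}w_f .
\end{align*}
We call $T$ \textit{heavy} if $\beta_e<w_e$ for all $e\in T$. This does not depend on $d$. Each edge of a heavy tree is strictly the heaviest edge of a cut, so a heavy tree is the unique maximum-weight spanning tree.

A state is \textit{aligned} if it is critical and $\sym Y_e\succ0$ for all $e\in T$.

\begin{lemma}\label{lem:aligned}
Let $T$ be heavy. Every $\eta=(Y_N,q)$ extends to exactly one aligned state. It is given on $T$ by
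\begin{equation}\label{eq:aligned}
\tilde Y_e=K+(I+K^2)^{1/2},\qquad K=-\skw(B_e)/w_e .
\end{equation}
Moreover, every second-order critical state is aligned.
\end{lemma}

\subsection{Main result: Unique global minima force unique local minima}

\begin{theorem}\label{thm:main}
For any graph, weights, ranges and dimension $d\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] The problem is tie-free.
\item[(b)] For all admissible measurements there is exactly one second-order critical point, and hence exactly one local minimum.
\item[(c)] There is a heavy spanning tree $T$, and the Hessian is positive semidefinite at every aligned state.
\end{enumerate}
When these hold, the tree satisfies
\begin{equation}\label{eq:dom}
L_N\preceq L_T .
\end{equation}
\end{theorem}

In a general family of optimization problems, a suboptimal local minimum can appear and disappear without ever competing for the global minimum. For chordal cost, one such minimum guarantees a tie at some other measurements. Condition (c) involves no comparison of cost values: it is a local test on the explicit family \eqref{eq:aligned}.

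\begin{remark}\label{rem:var}
In the linearized planar orientation problem with measurement variances $1/w_e$, the estimate has covariance $L_E^{-1}$, after deleting the row and column of pose $0$. Inequality \eqref{eq:dom} says that $L_E^{-1}\succeq\frac12L_T^{-1}$. So in a tie-free problem, all loop closures together reduce any of these variances by a factor of at most two. The factor two is attained by cycles (Section~\ref{sec:ex}).
\end{remark}

\begin{corollary}\label{cor:no}
Suppose the graph has a cycle. If all $w_e$ are equal, the problem is not tie-free. If the graph is simple, then for any weights the problem is not tie-free once all ranges are large enough.
\end{corollary}

\section{Analyzing odometry chains}\label{sec:chain}

When odometry is more accurate than the loop closures, the maximum-weight spanning tree is a path. In this case we can evaluate condition (c) for rotation averaging.

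\subsection{Main result: An exact eigenvalue criterion}

For $\ell=0$, the standard semidefinite relaxation \cite{rosen,eriksson} replaces the block matrix $(R_i^\top R_j)$ by any positive semidefinite matrix with identity diagonal blocks. It is \textit{exact} if this does not lower the optimal value.

\begin{lemma}\label{lem:simple}
Let $\ell=0$. A spanning tree $T$ is heavy if $L_N\prec L_T$, or if $L_N\preceq L_T$ and the graph is simple.
\end{lemma}

\begin{theorem}\label{thm:chain}
Let $\ell=0$, and let $T$ be a maximum-weight spanning tree.
\begin{enumerate}
\item[(i)] Suppose $T$ is a path. For every $d\ge2$, the problem is tie-free if and only if $T$ is heavy and $L_N\preceq L_T$. The semidefinite relaxation is then exact for all measurements.
\item[(ii)] For $d=2$ and $T$ of any shape, the problem is tie-free if $\sqrt2\,L_N\preceq L_T$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:simple}, on a simple graph the criterion in (i) is just \eqref{eq:dom}. Part (ii) shows that in the plane \eqref{eq:dom} is always within a factor $\sqrt2$ of sufficient. Section~\ref{sec:ex} shows that some factor is needed.

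Position measurements act as additional loop closures. For each unordered pair of edges $\{a,b\}$ with $i(a)\ne i(b)$, join $i(a)$ to $i(b)$ by an edge of weight $c_d|Q_{ab}|\ell_a\ell_b$, where $c_2=1$ and $c_d=2$ for $d\ge3$. Let $L_\ell$ be the Laplacian of these edges.

\begin{corollary}\label{cor:pos}
The full pose-graph problem is tie-free if $L_N+L_\ell\prec L_T$ for a spanning path $T$. For $d=2$, it is also tie-free if $\sqrt2(L_N+L_\ell)\preceq L_T$ for a spanning tree $T$.
\end{corollary}

\section{Analyzing suboptimal local minima}\label{sec:traps}

Theorem~\ref{thm:main} turns a suboptimal local minimum into a tie. The reverse can fail. Two planar poses joined by two equal parallel edges have a tie, but their cost is a single sinusoid plus a constant, so every local minimum is global. On simple graphs this behavior is at most exceptional.

\subsection{Main result: Ties imply traps}

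A \textit{trap} is a closed ball in $SO(d)^n$, for the Frobenius distance, on which the minimum cost exceeds the global minimum and is attained only at interior points. A trap contains a suboptimal local minimum, and an open set of initial conditions from which gradient flow never leaves it. It persists under uniformly small changes of the cost. Every strict suboptimal local minimum is the center of a trap.

\begin{theorem}\label{thm:trap}
Let $d=2$ and $\ell=0$, and fix a simple graph. For all weights outside a proper algebraic subset of $\R^E$, and also for equal weights, exactly one of the following holds:
\begin{enumerate}
\item[(i)] the problem is tie-free;
\item[(ii)] the cost has a trap for some measurements.
\end{enumerate}
\end{theorem}

For these weights, if no spanning tree satisfies \eqref{eq:dom}, then there is a trap. It survives small changes of all measurements, including the addition of short nonzero position measurements. In particular, under the covariance model of \cite{kong}, every simple graph with a cycle has suboptimal chordal minima on a nonempty open set of measurements.

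\section{Examples and Discussion}\label{sec:ex}

\textit{Cycles.} Let $\ell=0$. On a cycle, $T$ omits a lightest edge $f$, and \eqref{eq:dom} reads $w_f^{-1}\ge\sum_{e\ne f}w_e^{-1}$. A cycle is therefore tie-free exactly when one variance is at least the sum of the others. At equality, $f$ halves the variance of the relative orientation of its endpoints.

\textit{The 3-pose problem.} Take the planar graph of \cite{kong} with general weights and ranges. Its position cost is $|q_{01}+q_{12}-q_{02}|^2/\sum_e\tau_e^{-1}$. This acts as an edge parallel to $01$, with any phase and any weight up to
\[
\alpha=\ell_{12}(\ell_{01}+\ell_{02})\Big/\sum\nolimits_e\tau_e^{-1}.
\]
The combined weight of edge $01$ thus ranges from $\max(0,w_{01}-\alpha)$ to $w_{01}+\alpha$. Applying the cycle criterion across this interval, the problem is tie-free if and only if
\begin{gather*}
(w_{01}+\alpha)\,(w_{12}^{-1}+w_{02}^{-1})\le1\quad\text{or}\\
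(w_{01}-\alpha)\,|w_{12}^{-1}-w_{02}^{-1}|\ge1 .
\end{gather*}
Equal weights violate both conditions, in agreement with \cite[Theorem 3]{kong}.

\textit{A strip of triangles.} Let $\ell=0$ and $n\ge2$. Give the edges $(i,i+1)$ weight $w_1$ and the edges $(i,i+2)$ weight $w_2<w_1$. The largest eigenvalue of the form $\sum_{k=1}^{n-1}(s_k+s_{k+1})^2$ is $2+2\cos(\pi/n)$. So in every dimension the strip is tie-free exactly when $w_1\ge(2+2\cos(\pi/n))\,w_2$. A weight ratio of four suffices for trajectories of any length.

\textit{A tree that is not a path.} Let $d=2$ and $\ell=0$. In $K_4$, give the three edges at pose $0$ weight $3$ and the others weight $1$. The star satisfies \eqref{eq:dom}. Consider the aligned state with residual angles $y_{12}=\pi/2$ and $y_{13}=y_{23}=\pi$. On the star, $w_e\cos y_e$ takes the values $\sqrt8,\sqrt8,3$. In the direction $(\theta_1,\theta_2,\theta_3)=(1,1,-2)$, half the Hessian equals $2\sqrt8+12-18<0$. Hence this problem has a tie.

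\textit{Geodesic cost.} Kong et al.\ also showed that the geodesic cost of their problem has suboptimal local minima with perfect measurements \cite[Theorem 1]{kong}. For orientations alone, this defect of the geodesic cost implies the chordal one on every graph.

\begin{corollary}\label{cor:geo}
Let $d=2$ and $\ell=0$. If the noise-free geodesic cost $\sum_ew_e\,\mathrm{wrap}(\theta_i-\theta_j)^2$ has a suboptimal local minimum, then the chordal cost with the same weights is not tie-free.
\end{corollary}

\section{Conclusion}\label{sec:conc}

The tie in the 3-pose problem reflects a general obstruction. Chordal cost avoids ties for all measurements only when a spanning tree dominates the loop closures, and whenever it avoids ties it also has no suboptimal local minima. For rotation averaging along an odometry chain, one eigenvalue decides the question in every dimension. Uniqueness guarantees for graphs with stronger loop closures must therefore restrict the noise.

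Two questions remain. We have no closed form of condition (c) for general trees and ranges. Also, Theorem~\ref{thm:trap} is planar and omits a null set of weights, and we do not know whether either restriction is needed.

\section*{Appendix}

We use invariance of domain: a continuous injection between boundaryless manifolds of equal dimension is an open map. We also use these facts from \cite{bcr}:
\begin{itemize}
\item Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
\item A semialgebraic set is a finite union of smooth manifolds. Its closure and its Zariski closure have the same dimension as the set. If compact, it can be triangulated.
\item A nonempty compact real algebraic set $Z$ of dimension $k$ has $H_k(Z;\mathbb Z/2)\ne0$ (Borel--Haefliger; see \cite[Ch.~11]{bcr}).
\end{itemize}
A limit of minimizers is a minimizer, also when the weights converge. By compactness, a minimizer therefore depends continuously on the data wherever it is unique.

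For $d=2$ and $q=0$, we write a state as its vector $y$ of residual angles. Then $g=2\sum_ew_e(1-\cos y_e)$, and the action adds gradients to $y$. A state is critical exactly when the \textit{current} $J_e=w_e\sin y_e$ is a circulation. The Hessian is
\begin{equation}\label{eq:hess2}
2\sum\nolimits_ew_e\cos y_e\,(\theta_i-\theta_j)^2 .
\end{equation}
In this setting, $\mathcal C$ denotes the set of all critical states and $\mathcal M\subset\mathcal C$ the closed set of all minimizers.

\medskip
\begin{proof}[Lemma~\ref{lem:cut}]
In \eqref{eq:g}, only the terms that couple $S$ to its complement change, and they sum to $-\tr(UM_S)$. If $U$ rotates the chosen plane by $t$ and fixes its orthogonal complement, then
\[
\tr(UM_S)=\text{const}+2\re(e^{\ii t}[M_S]).
\]
The first- and second-order conditions at $t=0$ give $[M_S]\ge0$. If $[M_S]=0$, the cost is constant along a circle in the orbit.
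\end{proof}

\begin{proof}[Lemma~\ref{lem:aligned}]
Fix a plane and put $\zeta_a=u^\top q_a+\ii\,u'^\top q_a$. Then $[q_aq_b^\top]=\zeta_a\bar\zeta_b/2$ and $|\zeta_a|\le\ell_a$. Also $|[\tilde Y_f]|\le1$. Hence
\begin{equation}\label{eq:Bbound}
|[B_e]|\le\beta_e<w_e .
\end{equation}
Since $\im[B_e]=u'^\top\skw(B_e)u$ and the plane is arbitrary, $\|\skw B_e\|<w_e$.

The indicators of the sets $S_e$ form a basis of the functions on $V\setminus\{0\}$. By Lemma~\ref{lem:cut}, a state is therefore critical exactly when every $M_{S_e}$ is symmetric. This says that $\skw\tilde Y_e$ is the matrix $K$ in \eqref{eq:aligned}. An orthogonal matrix with symmetric part $C$ and skew part $K$ satisfies $C^2=I+K^2$, so $C\succ0$ forces \eqref{eq:aligned}. Conversely, since $\|K\|<1$, formula \eqref{eq:aligned} defines a rotation with positive definite symmetric part.

Now take a second-order critical state, and suppose $\sym Y_e\not\succ0$ for some $e\in T$. Then $\tilde Y_e$ rotates some plane by an angle $y$ with $\cos y\le0$. For this plane $[M_{S_e}]\ge0$, so
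\[
|[B_e]|=\big|[M_{S_e}]-w_ee^{\ii y}\big|\ge w_e .
\]
This contradicts \eqref{eq:Bbound}.
\end{proof}

Theorem~\ref{thm:main} rests on two propositions. For radii $0\le r_e\le\ell_e$, let $\mathcal Y_r$ be the set of $\eta=(Y_N,q)$ with $|q_e|=r_e$ for all $e$. It is a compact connected manifold without boundary. Through normal forms, it parametrizes the orbits with these radii.

\begin{proposition}\label{prop:onto}
If the problem is tie-free and $T$ is heavy, then every aligned state is a minimizer.
\end{proposition}

\begin{proof}
Define $\mu:\mathcal Y_r\to\mathcal Y_r$ by sending the normal form of an orbit to the components $(Y_N,q)$ of its minimizer. This map is continuous. By Lemma~\ref{lem:aligned}, these components determine the minimizer and hence the orbit, so $\mu$ is injective. Its image is open by invariance of domain, and compact, so $\mu$ is onto. Thus every $\eta$ extends to a minimizer, which must be its unique aligned extension.
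\end{proof}

\begin{proposition}\label{prop:tree}
Let $d=2$ and $\ell=0$, and suppose $\mathcal M$ is open in $\mathcal C$. Then there is a spanning tree $T$ such that the state $y^\pi$, equal to $0$ on $T$ and $\pi$ on $N$, is a minimizer. Moreover $L_N\preceq L_T$.
\end{proposition}

\begin{proof}
Let $\mathcal P$ be the polytope of circulations $J$ with $|J_e|\le w_e$ for all $e$. For $F\subset E$, let $\mathcal C_F$ consist of the $y\in\mathcal C$ with $\cos y_e\le0$ on $F$ and $\cos y_e\ge0$ off $F$. The current maps $\mathcal C_F$ homeomorphically onto $\mathcal P$, so $\mathcal C_F$ is connected.

Define $N$ as the set of edges $f$ with $|J_f|=w_f$ for some $J\in\mathcal P$, and put $T=E\setminus N$. For $f\in N$, the sets $\mathcal C_F$ and $\mathcal C_{F\cup\{f\}}$ meet above such a $J$. Now $\mathcal M$ is open and closed in $\mathcal C$, and contains $0\in\mathcal C_\emptyset$. Adding the edges of $N$ one at a time gives $\mathcal C_N\subset\mathcal M$. In particular $y^\pi\in\mathcal M$, and \eqref{eq:hess2} gives $L_N\preceq L_T$.

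It follows that $L_E\preceq2L_T$, so $T$ connects $V$. Finally, $T$ contains no cycle, because a current around a cycle can be raised until its lightest edge saturates, and that edge lies in $N$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
Clearly (b) implies (a). Steps 1--3 show that (a) yields a heavy tree satisfying \eqref{eq:dom}. By Proposition~\ref{prop:onto}, all aligned states are then minimizers. This gives (c), and with Lemma~\ref{lem:aligned} it gives (b). Steps 4 and 5 show that (c) implies (a).

\textit{Step 1: reduction to the plane.} Assume (a) with $d\ge3$. Embed admissible planar measurements in the first two coordinates. For $O\in O(d-2)$, conjugating all $R_v$ by $\diag(I_2,O)$ preserves the reduced cost, so it fixes the unique minimizer. Hence each optimal $R_v$ is block diagonal with lower block $\pm I$. The sign is continuous on the connected set of planar measurements, and is $+$ at $\bar R=I$, $\bar p=0$. The minimizer is therefore planar, and the planar problem is tie-free. Heaviness does not depend on $d$, so we take $d=2$ in Steps 2 and 3.

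\textit{Step 2: zero ranges.} Restrict to $q=0$. The set $\mathcal C$ is defined by the $n$ equations $A^\top J=0$, with Jacobian $A^\top\diag(w_e\cos y_e)$. If this has rank below $n$, then $\cos y_e=0$ on some cut $\delta(S)$, so $\re[M_S]=0$. Lemma~\ref{lem:cut} excludes this on $\mathcal M$. Hence $\mathcal C$ is a manifold of dimension $m-n$ near $\mathcal M$.

The orbits form a torus of dimension $m-n$. Sending each orbit to its minimizer is a continuous injection with image $\mathcal M$. So $\mathcal M$ is open in $\mathcal C$, and Proposition~\ref{prop:tree} gives a tree $T$ satisfying \eqref{eq:dom}. Lemma~\ref{lem:cut} at $y^\pi$ gives $w_e>\sum_{f\in N\cap\delta(S_e)}w_f$ for all $e\in T$. Thus $T$ is heavy for zero ranges.

\textit{Step 3: general ranges.} For $0\le s\le1$, the problem with ranges $s\ell$ is tie-free and has $\beta_e(s)=\beta_e(0)+s^2\gamma_e$. Suppose $T$ is not heavy at $s=1$. Let $s^*\in(0,1]$ be the first value at which $\beta_e(s^*)=w_e$ for some $e\in T$.

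Choose $\zeta$ attaining $\gamma_e$. Multiply the $\zeta_a$ with $i(a)\in S_e$ by a common phase, so that the sum defining $\gamma_e$ is real and positive. For $s<s^*$, take the aligned state with $Y_f=-I$ on $N$ and $q=s\zeta$, identifying $\R^2$ with $\C$. It has $[B_e]=-\beta_e(s)$. Hence $Y_e=I$ and $[M_{S_e}]=w_e-\beta_e(s)$. By Proposition~\ref{prop:onto}, this state is a minimizer. A limit point as $s\uparrow s^*$ is a minimizer with $[M_{S_e}]=0$, contradicting Lemma~\ref{lem:cut}.

\textit{Step 4: under (c), aligned states are minimizers.} Multiply the weights $w_e$, $e\in T$, by $\kappa\ge1$. The tree stays heavy. Let $x_\kappa(\eta)$ be the aligned extension of $\eta\in\mathcal Y_r$. On a tree edge, write $\kappa w_eY_e=C_e+K_e$ with $C_e$ symmetric and $K_e$ skew. By \eqref{eq:aligned}, $K_e$ is independent of $\kappa$, and $C_e=(\kappa^2w_e^2I+K_e^2)^{1/2}$ increases strictly with $\kappa$.

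Along $U_v=\exp(t\Omega_v)$, with $\Omega_v$ skew and $\Omega_0=0$, this edge contributes
\[
\tr\big((\Omega_i-\Omega_j)^\top C_e(\Omega_i-\Omega_j)\big)-\tr\big((\Omega_i\Omega_j-\Omega_j\Omega_i)K_e\big)
\]
to the Hessian. All other terms depend only on $\eta$. By (c), the Hessian at $x_\kappa(\eta)$ is therefore positive definite for $\kappa>1$.

Let $\psi_\kappa(\eta)\in\mathcal Y_r$ be the normal form of the orbit of $x_\kappa(\eta)$. By the implicit function theorem, a nondegenerate critical point continues uniquely to nearby orbits, and an aligned one stays aligned. So for $\kappa>1$ the map $\psi_\kappa$ is a local homeomorphism of $\mathcal Y_r$, and hence a covering. As $\kappa\to\infty$, the tree residuals tend uniformly to $I$, so $\psi_\kappa$ is homotopic to the identity. A connected covering that is onto on fundamental groups has one sheet. Thus $\psi_\kappa$ is a homeomorphism.

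For $\kappa>1$, each orbit therefore has exactly one aligned state, which is its minimizer by Lemma~\ref{lem:aligned}. Letting $\kappa\downarrow1$ shows that every $x_1(\eta)$ is a minimizer.

\textit{Step 5: under (c), the minimizer is unique.} We use the classical idea that limits of homeomorphisms have topologically trivial fibers (cf.\ \cite{finney}). Fix $o\in\mathcal Y_r$ and let $Z=\psi_1^{-1}(o)$. By Step 4 and Lemma~\ref{lem:aligned}, $Z$ is homeomorphic to the set of optimal $R\in SO(d)^n$ for the measurements $o$. That set is nonempty, compact and real algebraic. In particular $Z$ is triangulable, so it is a retract of an open neighborhood $W\subset\mathcal Y_r$.

Choose a closed coordinate ball $D$ around $o$ with $\psi_1^{-1}(D)\subset W$, and a smaller concentric ball $D'$. Since $\psi_\kappa\to\psi_1$ uniformly,
\[
Z\subset\psi_\kappa^{-1}(D')\subset W
\]
for $\kappa>1$ close to $1$. The middle set is a topological ball. Composing these inclusions with the retraction shows that $Z$ is contractible. By the Borel--Haefliger theorem it has dimension $0$, so it is one point.
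\end{proof}

\begin{proof}[Corollary~\ref{cor:no}]
With equal weights and a cycle, the maximum-weight spanning tree is not unique, so no tree is heavy.

For the second claim, note that the range of $Q$ is the space of circulations. Suppose $Q_{ab}=0$ whenever $i(a)\ne i(b)$. Then the restriction of any circulation to the edges leaving one vertex is again a circulation. In a simple graph these edges contain no cycle, so all circulations vanish, which is false. Hence $Q_{ab}\ne0$ for some $a,b$ with $i(a)\ne i(b)$. Every spanning tree has an edge $e$ separating these two vertices, and $\gamma_e\ge|Q_{ab}|\ell_a\ell_b$. For large ranges no tree is heavy.
\end{proof}

\begin{proof}[Lemma~\ref{lem:simple}]
Let $v$ be the indicator of $S_e$. Then $w_e-\beta_e=v^\top(L_T-L_N)v$, which settles the strict case. If $L_N\preceq L_T$ and $\beta_e=w_e$, then $L_Nv=L_Tv$. The right side vanishes away from the endpoints of $e$. So every edge of the nonempty set $N\cap\delta(S_e)$ is parallel to $e$, and the graph is not simple.
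\end{proof}

The next proposition says that two edges in series, carrying the same current, can be replaced by one. For a skew matrix $K$ and $\omega\ge\|K\|$, $\omega>0$, put $D_\omega=(\omega^2I+K^2)^{1/2}$ and
\[
\mathcal E_K(\omega;u,u')=(u-u')^\top D_\omega(u-u')+2u^\top Ku' .
\]
Note that $D_\omega-K$ is $\omega$ times an orthogonal matrix.

\begin{proposition}\label{prop:series}
If $\omega^{-1}=\omega_1^{-1}+\omega_2^{-1}$ with $\omega_1,\omega_2>0$ and $\omega\ge\|K\|$, then for all $u,u',u''\in\R^d$,
\[
\mathcal E_K(\omega_1;u,u')+\mathcal E_K(\omega_2;u',u'')\ge\mathcal E_K(\omega;u,u'').
\]
\end{proposition}

\begin{proof}
With $a=u'-u$ and $b=u''-u'$, the left side minus the right side is
\[
a^\top(D_{\omega_1}-D_\omega)a+b^\top(D_{\omega_2}-D_\omega)b-2a^\top(D_\omega-K)b .
\]
The function $t\mapsto\sqrt{t^2-c^2}-t$ is nondecreasing for $t\ge|c|$, so $D_{\omega_k}-D_\omega\succeq(\omega_k-\omega)I$. The expression is therefore at least
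\[
(\omega_1-\omega)|a|^2+(\omega_2-\omega)|b|^2-2\omega|a||b| .
\]
This is nonnegative because $(\omega_1-\omega)(\omega_2-\omega)=\omega^2$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:chain}]
(i) Necessity follows from Theorem~\ref{thm:main}. For sufficiency, we show that the usual dual certificate \cite{rosen,eriksson} is nonnegative at every aligned state.

Since $\ell=0$, we may reverse edges and move the anchor. Number the vertices along the path and direct all edges forward. For $e\in T$ and $f\in N$, write $e\in f$ if $e$ lies between the endpoints of $f$.

We first divide each tree weight among the loops that use it, as in support theory for preconditioners \cite{boman}. Inequality \eqref{eq:dom} says that
\[
\sum_{f\in N}w_f\Big(\sum_{e\in f}s_e\Big)^2\le\sum_{e\in T}w_es_e^2\qquad(s\in\R^T).
\]
The form on the left has a symmetric matrix with nonnegative entries. Divide its row $e$ by $w_e$ and apply the Perron--Frobenius theorem to each irreducible block. This gives $h_e>0$ such that, with $h_f=\sum_{e\in f}h_e$, we have $\sum_{f\ni e}w_fh_f\le w_eh_e$. The numbers $w_{ef}=w_fh_f/h_e$, for $e\in f$, then satisfy
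\begin{equation}\label{eq:split}
w_{ef}\ge w_f,\quad\sum_{f\ni e}w_{ef}\le w_e,\quad\sum_{e\in f}w_{ef}^{-1}=w_f^{-1}.
\end{equation}

Take an aligned state. On every edge write $w_aY_a=C_a+K_a$, with $C_a$ symmetric and $K_a$ skew. Then $C_a^2=w_a^2I+K_a^2$. For $e\in T$ we have $C_e\succ0$, and criticality gives $K_e=-\sum_{f\ni e}K_f$. For vectors $u_v\in\R^d$, define
\[
\mathcal S(u)=\sum_{a\in E}\Big((u_i-u_j)^\top C_a(u_i-u_j)-2u_i^\top K_au_j\Big).
\]

For $e\in T$, put $C_e'=\sum_{f\ni e}(w_{ef}^2I+K_f^2)^{1/2}$. The matrix $X=C_e'+K_e$ is a sum of matrices of norms $w_{ef}$, so $\|X\|\le w_e$. Hence
\[
C_e'^2-K_e^2=\tfrac12(X^\top X+XX^\top)\preceq w_e^2I .
\]
Thus $C_e'^2\preceq C_e^2$, and $C_e'\preceq C_e$ because the matrix square root is monotone. For $f\in N$ we have $C_f\succeq-(w_f^2I+K_f^2)^{1/2}$. Combining these bounds,
\begin{align*}
\mathcal S(u)\ge\sum_{f\in N}\Big(&\sum_{e\in f}\mathcal E_{K_f}(w_{ef};u_{i(e)},u_{j(e)})\\
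&-\mathcal E_{K_f}(w_f;u_{i(f)},u_{j(f)})\Big).
\end{align*}
Each bracket is nonnegative, by \eqref{eq:split} and repeated use of Proposition~\ref{prop:series}. The proposition applies because every intermediate series weight is at least $w_f\ge\|K_f\|$. So $\mathcal S\ge0$.

Now let $U_v\in\R^{k\times d}$ have orthonormal columns, for any $k\ge d$. Summing $\mathcal S$ over the $k$ rows gives
\[
2\sum\nolimits_aw_a\big(\tr Y_a-\tr(U_iY_aU_j^\top)\big)\ge0 .
\]
Every feasible matrix of the relaxation has the form $(U_i^\top U_j)$. So the aligned state is optimal for the relaxation, and in particular is a minimizer. This proves exactness and condition (c).

(ii) The tree is heavy by Lemma~\ref{lem:simple}. Testing the hypothesis on the indicator of $S_e$ shows that an aligned state has $|J_e|\le w_e/\sqrt2$ on $T$. Hence $w_e\cos y_e\ge w_e/\sqrt2$ on $T$. By \eqref{eq:hess2}, half the Hessian is at least $L_T/\sqrt2-L_N\succeq0$, so (c) holds.
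\end{proof}

\begin{proof}[Corollary~\ref{cor:pos}]
Fix admissible measurements. The position terms with $i(a)=i(b)$ are constant. Each other pair $\{a,b\}$ contributes $-\tr(R_{i(a)}XR_{i(b)}^\top)$, where $X=-2Q_{ab}\bar p_a\bar p_b^\top$.

For $d=2$, this depends on $X$ only through $[X]$. So $X$ may be replaced by $|Q_{ab}||\bar p_a||\bar p_b|$ times a rotation. For $d\ge3$ and unit vectors $u,u'$, the average of all rotations taking $u'$ to $u$ is $uu'^\top$. By Carath\'eodory's theorem, $X$ is then $2|Q_{ab}||\bar p_a||\bar p_b|$ times a finite convex combination of rotations.

In both cases the instance equals, up to a constant, a rotation averaging instance whose loop closures have Laplacian at most $L_N+L_\ell$. The tree $T$ is heavy there by Lemma~\ref{lem:simple}, and Theorem~\ref{thm:chain} applies.
\end{proof}

\begin{proof}[Theorem~\ref{thm:trap}, generic weights]
The two alternatives exclude each other by Theorem~\ref{thm:main}. The weights satisfying neither form a semialgebraic set, so it suffices to show that this set contains no open box $\mathcal W$. Suppose it does.

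We let weights and states vary together, writing $b_e=w_ee^{\ii y_e}$. Let $\Lambda$ be the real vector space of $b\in\C^E$ for which $\im b$ is a circulation. It has dimension $\nu=2m-n$. Let $\mathcal X$ be the torus of vectors $z_e=e^{\ii(\theta_i-\theta_j)}$. Moving from $b$ to the entrywise product $bz$ changes the cost by $2\varphi_z(b)$, where
\[
\varphi_z(b)=\re\sum\nolimits_eb_e(1-z_e).
\]
Minimizers therefore correspond to points of the closed convex cone
\[
\mathcal K=\{b\in\Lambda:\varphi_z(b)\ge0\text{ for all }z\in\mathcal X\}.
\]
This cone has nonempty interior in $\Lambda$. Indeed, for positive real $b$ the minimum at $z=1$ is unique and nondegenerate, so the critical point $z=1$ remains the minimum for nearby $b\in\Lambda$.

Put $Z(b)=\{z\in\mathcal X:\varphi_z(b)=0\}$. Let $\Lambda_0\subset\Lambda$ be the open set where $(|b_e|)_e\in\mathcal W$. Let $\mathcal T$ be the semialgebraic set of $b\in\mathcal K\cap\Lambda_0$ with $Z(b)\ne\{1\}$.

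\textit{Step 1: for $b\in\mathcal T$, the point $1$ is not isolated in $Z(b)$.} Otherwise take $z'\in Z(b)\setminus\{1\}$, and replace the coefficients $b$ by $b+t\,\overline{z'}$ for small $t>0$. The new instance has weights in $\mathcal W$, and $z'$ is its only global minimum. A small ball around $1$ is then a trap, contrary to the choice of $\mathcal W$.

\textit{Step 2: $\dim\mathcal T\le\nu-2$.} Otherwise $\mathcal T$ contains a smooth hypersurface $\mathcal O$ of $\Lambda$. Let $b\in\mathcal O$. For $z\in Z(b)$, the linear function $\varphi_z$ is nonnegative on $\mathcal O$ and zero at $b$, so it vanishes on the tangent hyperplane at $b$. All these functions are therefore proportional. Since $\R^E\subset\Lambda$, the vectors $(1-\re z_e)_e$ are proportional too.

By Step 1, there are nonzero gradients $x^k\to0$ with $e^{\ii x^k}\in Z(b)$. Pass to a subsequence with constant signs. Proportionality gives $\sin(x_e^k/2)=s_kv_e$, for a fixed $v$ with $\max_e|v_e|=1$ and positive $s_k\to0$.

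Put $x_e(s)=2\arcsin(sv_e)$. At each $s=s_k$, the vector $x(s)$ is a gradient. Also $\im(be^{\ii x(s)})$ is a circulation there, because minimizers are critical. By analyticity, both statements hold for all small $s$. The part of $\im(b_ee^{\ii x_e(s)})$ that is odd in $s$ is
\[
2sv_e\sqrt{1-s^2v_e^2}\;\re b_e .
\]
All odd Taylor coefficients of $\arcsin t$ and of $t\sqrt{1-t^2}$ are nonzero. So for every $k\ge0$, the vector $(v_e^{2k+1})_e$ is a gradient and $(v_e^{2k+1}\re b_e)_e$ is a circulation. Letting $k\to\infty$ gives a nonzero gradient $\sigma\in\{0,\pm1\}^E$ such that
\begin{equation}\label{eq:sigma}
(\sigma_e\re b_e)_e\ \text{is a circulation}.
\end{equation}

If $\sigma$ is supported on one edge $e$, then $e$ is a bridge. Circulations vanish on bridges, so $b_e=0$, which is impossible. Hence the support contains two edges, and they are not parallel because the graph is simple. So \eqref{eq:sigma} defines a subspace of $\Lambda$ of codimension at least two. There are finitely many $\sigma$, and these subspaces cannot cover $\mathcal O$.

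\textit{Step 3: every $b\in\mathcal K\cap\Lambda_0$ outside the closure of $\mathcal T$ is interior to $\mathcal K$.} Fix a spanning tree. Consider the $a\in\C^E$ near $b$ for which $a_e/b_e$ is real and positive on this tree. They form a manifold of dimension $\nu$.

Since $Z(b)=\{1\}$, every optimal $z$ for the coefficients $a$ is close to $1$. Then $az\in\mathcal K\cap\Lambda_0$ is close to $b$, so it is not in $\mathcal T$, and $z$ is unique. The map $a\mapsto az$ is continuous and fixes $b$. It is injective, because the prescribed phases on the tree recover $z$ from $az$. By invariance of domain, its image is a neighborhood of $b$ in $\Lambda$.

\textit{Step 4.} By Steps 2 and 3, $\partial\mathcal K\cap\Lambda_0$ has dimension at most $\nu-2$. The boundary of a closed convex set with nonempty interior is a topological hypersurface, so $\partial\mathcal K\cap\Lambda_0$ is empty. Hence $\mathcal M$ is open in $\mathcal C$ for each $w\in\mathcal W$.

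Proposition~\ref{prop:tree} and Lemma~\ref{lem:simple} now give a heavy tree. Its aligned states form a connected subset of $\mathcal C$ containing $0$, so they all lie in $\mathcal M$. Thus condition (c) holds and the problem is tie-free, contrary to the choice of $\mathcal W$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:trap}, equal weights]
Take $w_e=1$. Trees are tie-free. So let $H$ be a block (a maximal 2-connected subgraph) containing a cycle, and suppose there is no trap.

For $J\in\mathcal P$ and $0\le t<1$, the state in $\mathcal C_\emptyset$ with current $tJ$ has positive definite Hessian, so it is a minimizer. Letting $t\uparrow1$ gives $\mathcal C_\emptyset\subset\mathcal M$.

Suppose $J\in\mathcal P$ has $|J_e|=1$ on a whole cut. Rotating one side by $\pi$ preserves the cost and reverses the current on the cut. The result is a minimizer, hence critical. So \textit{the restriction of $J$ to the cut is a circulation}. Except when $H=K_4$, we contradict this inside $H$, whose cuts are also cuts of the whole graph. Degrees and cuts below are taken in $H$.

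\textit{Case 1: $H$ has a vertex of even degree, or is not complete.} It suffices to find a vertex set $S$ such that:
\begin{itemize}
\item $H-S$ is connected;
\item each vertex of $S$ meets an even number of edges of $\delta(S)$;
\item some vertex meets exactly one edge of $\delta(S)$.
\end{itemize}
Indeed, the vertices of odd degree in $\delta(S)$ can then be paired by paths in $H-S$. Adding these paths modulo $2$ extends $\delta(S)$ to a subgraph with even degrees. An Eulerian orientation of it gives $J\in\mathcal P$ that saturates $\delta(S)$, and the restriction of $J$ to $\delta(S)$ is not a circulation.

If a vertex $v$ has even degree, take $S=\{v\}$. Otherwise all degrees are odd and $H$ is not complete. We then take $S=\{u,v\}$, where $u,v$ are adjacent, have different closed neighborhoods, and leave $H-u-v$ connected.

To find them, fix $u$. It has a neighbor $v$ that is not a cut vertex of $H-u$. This is clear if $H-u$ has no cut vertex, and otherwise 2-connectivity gives such a neighbor in an end block of $H-u$. If the closed neighborhoods of $u$ and $v$ differ, we are done. If they agree, then $H-u-v'$ is connected for every other neighbor $v'$ of $u$, since paths in $H-v'$ can be rerouted from $u$ to $v$. As $H$ is connected and not complete, some such $v'$ has a closed neighborhood different from that of $u$.

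\textit{Case 2: $H=K_k$ with $k\ge6$ even.} Choose distinct vertices $u,v,a,b,c$ and let $S=\{u,v\}$. Send unit currents around $u\to a\to b\to u$ and $v\to a\to c\to b\to v$. Divide the $k-4$ vertices other than $u,v,a,b$ into pairs $\{s,s'\}$, and send a unit current around each $u\to s\to v\to s'\to u$. These cycles are edge-disjoint and saturate $\delta(S)$. The cut edges bring a net current of $2$ into $a$, a contradiction.

\textit{Case 3: $H=K_4$.} Label its vertices $1,2,3,4$. Take $y=\pi/2$ around $1\to2\to3\to1$ and $y=0$ elsewhere. Rotate vertex $2$ by $\pi/2$ and vertex $3$ by $-\pi/2$, together with the parts of the graph attached to $H$ at those vertices. This gives $y=-\pi/2$ around $2\to3\to4\to2$ and $y=0$ elsewhere.

Both states are critical, with positive definite Hessians and equal costs. They persist as strict local minima when the measurement on edge $23$ is varied. Their costs then change at the rates $2\sin y_{23}=\pm2$. So one of them becomes suboptimal, which gives a trap.
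\end{proof}

\begin{proof}[Corollary~\ref{cor:geo}]
Suppose the chordal problem is tie-free, so that \eqref{eq:dom} holds. Take a local minimum of the geodesic cost, with wrapped residuals $y_e$. Locally, this cost is the minimum of finitely many quadratics, and every quadratic active at the point must be stationary there. If $|y_e|=\pi$, the two choices of its sign give active quadratics with different gradients. Hence $|y_e|<\pi$ for all $e$, and $(w_ey_e)_e$ is a circulation.

Lift the angles to real numbers so that $x_e=\theta_i-\theta_j$ equals $y_e$ on $T$. For $f\in N$, either $x_f=y_f$ or $|x_f|>\pi>|y_f|$. Thus $x_fy_f\ge-x_f^2$, with equality only if $x_f=0$. Gradients are orthogonal to circulations, so
\[
0=\sum_{e\in T}w_ex_e^2+\sum_{f\in N}w_fx_fy_f\ge\theta^\top(L_T-L_N)\theta\ge0 .
\]
This forces $x=0$ on $N$, and then on $T$. The local minimum is therefore global.
\end{proof}

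\end{document}
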